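# Learning Communicating Automata without Exploring Their State Space

Claude

*Autonomous unpublished manuscript*

***Index Terms*—Requirements elicitation; automata learning; message sequence charts; communicating finite-state machines; unfoldings; distributed synthesis**

***Abstract*—Algorithms that learn communicating finite-state machines (CFMs) from message sequence charts (MSCs) first infer an automaton for all interleavings, and so pay for the global state space. We show that this can be avoided. The *prime index* of an MSC language counts only the global states reached by the causal past of a single event. Every universally bounded CFM that is weak, or deterministic with one initial state, can be learned exactly in expected time polynomial in its prime index. The time includes the synthesis of a distributed implementation, and no channel bound has to be known. The saving can be exponential in the number of processes, and it can be superpolynomial even against automata that keep a single interleaving of each MSC. The proof combines unfoldings, random weights, and a polynomial-time synthesis procedure.**

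## I. Introduction

A designer of a distributed system can usually tell whether a scenario is wanted long before she can write down the processes that produce it. Bollig, Katoen, Kern and Leucker [4] built a synthesis method on this observation. The designer classifies MSCs and inspects proposed systems, and an extension of Angluin's algorithm L\* [2] turns her answers into a CFM.

The method passes through the minimal deterministic finite automaton (DFA) for the interleavings of the wanted scenarios. This DFA is typically exponential in the number of processes. The *partial-order learning* of [4, Section V] merges table entries that describe the same partial order. It saves memory in experiments but, as its authors point out, does not improve the complexity. The table still needs a row for every global state.

In verification, partial orders achieve much more. Unfolding algorithms [7, 16] compute only those global states that are reached by the causal past of one event, and these can be exponentially fewer. This paper proves that learning admits a saving of the same kind. Call the causal past of an event a *prime*. Let $N$ be the number of primes of the target, counted up to their last action and their possible futures. We give a learner that always returns a correct CFM, asks $O(N+|Proc|)$ equivalence queries, and runs in expected time polynomial in $N$, the number of actions, and the size of the counterexamples. Its main features are:

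(i) there is no restriction on the communication topology or on the way choices are made;

(ii) the user classifies complete MSCs only, and supplies neither $N$ nor a channel bound;

(iii) every conjecture is a deterministic, universally bounded CFM, and its synthesis is included in the running time, whereas the bounds in [4] leave synthesis out;

(iv) $N$ never exceeds the number of transitions of the minimal DFA, and can be exponentially smaller.

The learner is randomized and its polynomial has high degree. Its conjectures use control messages and are given as programs, not as transition tables.

Three problems have to be solved. First, a finite unfolding determines the state of a long scenario only through repeated rewriting, and the usual total orders on scenarios give only an exponential bound on the number of steps. We use an order defined by small random weights. Second, such weights may produce ties. The isolation lemma [18] does not exclude them, because the learner's current idea of equivalence need not be a congruence. We show that frequent ties can themselves be turned into new distinguishing experiments. Third, known synthesis procedures start from the global automaton. We give one that needs only the rewrite rules. It remains meaningful when some rules are wrong, so that counterexamples can be traced back to them.

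*Organization of this paper.* Section II defines MSCs, CFMs and the prime index. Section III constructs rewrite rules from membership queries, and Section IV turns them into a CFM. Section V contains the learning algorithm and the main theorem. Section VI gives a case study and two limits. Related work and open questions follow.

## II. MSCs and Communicating Automata

### A. Message Sequence Charts

Let $Proc$ be a set of $k\ge2$ processes, $Msg$ a finite nonempty set of messages, and $Ch$ the set of channels, i.e., ordered pairs of distinct processes. The set $Act$ contains a send action $!(p,q,\mu)$ of $p$ and a receive action $?(q,p,\mu)$ of $q$ for each $(p,q)\in Ch$ and $\mu\in Msg$. These sets are part of the input. Note that $k,|Ch|\le|Act|$.

A word over $Act$ is *proper* if, in each prefix and on each channel, the sequence of received messages is a prefix of the sequence of sent messages. The remaining messages are *pending*. A *chart* is a class of proper words with the same projection on every process. An *MSC* is a chart without pending messages, and a *language* is a set of MSCs.

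We view a chart $t$ as a set of $|t|$ labeled events. An event has at most two *direct predecessors*: the previous event on its process and, for a receive, the matching send. They generate the causal order $\preceq$, whose linearizations are the words of $t$. A *prefix* is a downward closed set of events, and is itself a chart.

For a word $z$, we write $tz$ for the result of appending $z$ to $t$. Whether this is a chart depends only on $z$ and the pending messages of $t$. If it is not, the statement $tz\in L$ is false. Every prefix $x$ of $t$ gives a factorization $t=xz$.

**Lemma 1** *If $bv$ and $bz$ are charts and no process acts in both $v$ and $z$, then $bvz$ and $bzv$ are the same chart. The condition on processes holds if $bv$ and $bz$ are prefixes of one chart with intersection $b$.*

*Proof:* On a channel that $z$ reads, $v$ does not read, and at most one of $v,z$ writes. So the receives of $z$ obtain the same messages with or without $v$. Hence $bvz$ is a chart, and by symmetry so is $bzv$. Their projections agree. For the second claim, two events on one process are comparable, so the smaller would lie in both prefixes. ■

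Let ${\downarrow}e=\{g\mid g\preceq e\}$. A chart is *prime* if it has a greatest event. The label of that event is its *top action*. The *view* $\mathit{view}_p(t)$ is ${\downarrow}e$ for the last event $e$ of process $p$, or the empty chart $\epsilon$ if there is none.

**Lemma 2** *Let $x,y$ be primes with the same top action and the same pending messages. If $xz$ is prime, then $yz$ is prime with the same top action.*

*Proof:* Let $z\ne\epsilon$. The greatest event of $xz$ lies in $z$. The order among the events of $z$ depends only on $z$ and the numbers of pending messages, so it is the same in $yz$. The top event of $x$ is a direct predecessor of some event $g$ of $z$. Either $g$ is the first event of $z$ on that process, or the top action is a send and $g$ receives the last message pending on its channel after $x$. In both cases the top event of $y$ precedes $g$ in $yz$. ■

### B. Communicating Finite-State Machines

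As in [4], a CFM consists of one finite automaton per process, with local final states, and a set of global initial states. The automata communicate through FIFO channels and may attach a *control message* to each message. Control messages do not appear in the chart. An MSC is accepted if some run on it ends with all processes in final states.

A CFM is

- *deterministic* if it has one global initial state, a local state and a send action determine at most one control message and successor state, and a local state, a receive action and a control message determine at most one successor state;
- *weak* if it has one global initial state and uses no control messages;
- *deadlock-free* if every run extends to an accepting run;
- *universally bounded* if, for some $B$, no prefix of an accepted MSC has more than $B$ pending messages on a channel.

Unlike [4], we include the single initial state in determinism. A deterministic CFM is *given by a program of cost $s$* if its local states and control messages have at most $s$ bits, and a program of length at most $s$ computes its transitions and tests finality in time $s$.

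### C. Causal Closure and the Prime Index

**Definition 1 (Causally closed language [1])** *A language $L$ is* causally closed *if it contains every MSC $M$ such that, for each process $p$, some $M_p\in L$ satisfies $\mathit{view}_p(M_p)=\mathit{view}_p(M)$.*

**Definition 2 (Prime index)** *The* residual *of a chart $t$ is $\{c\in Act^*\mid tc\in L\}$, and $t$ is* live *if its residual is nonempty. The* prime index *of $L$ is the number of distinct pairs (top action, residual) of live primes.*

**Lemma 3** *The language of a deterministic or weak CFM is causally closed. If the linearizations of $L$ are accepted by a DFA with $D$ states, then the prime index of $L$ is at most $|Act|\cdot D$. In particular, it is finite for universally bounded CFMs.*

*Proof:* In a deterministic CFM, induction on $\preceq$ shows that ${\downarrow}e$ determines whether $e$ can be executed, and with which result. Every event lies in a view. So $M$ as in Definition 1 has a run, and $p$ ends in the same state as on $M_p$. A weak CFM checks each projection separately, and $\mathit{view}_p$ determines the projection on $p$.

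A residual is determined by a DFA state. For a universally bounded CFM, the configurations with at most $B$ pending messages per channel form a finite automaton for the linearizations. ■

A *membership query* asks whether an MSC is in the target $L$. An *equivalence query* proposes a CFM, and is answered by *yes* or by an MSC that it misclassifies. In Sections III–V, $L$ is a fixed target with finite prime index $N$.

## III. Rewriting Prime Charts

### A. Tests and Rules

The learner keeps a finite set $T\subseteq Act^*$ of *tests*. For a prime $x$, let $row(x)=\{c\in T\mid xc\in L\}$. This takes at most $|T|$ membership queries, since no query is needed when $xc$ is not an MSC. The *color* of $x$ is its top action together with its row. We call $x$ *void* if its row is empty. A word $c$ *separates* charts $s$ and $t$ if exactly one of $sc,tc$ is in $L$.

A *refinement* is a word $c$ that separates two non-void primes of one color, or satisfies $xc\in L$ for a void prime $x$. Adding a refinement to $T$ increases the number of colors of non-void primes. That number is at most $N$, so **at most $N$ refinements can be added**.

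A *rule* $x\to y$ is a pair of non-void primes of one color. Since a common test turns both into MSCs, they have the same pending messages. They need not have the same residual.

**Definition 3 (Derivation)** *Given a set of rules, a* derivation *is a list of equations $s\equiv t$ between charts. Each equation is a rule, has identical sides, or follows from earlier equations by symmetry, by transitivity, or by appending one word to both sides. The* size *of a derivation is its total length.*

We also write $s\equiv t$ to say that this equation has a derivation.

**Lemma 4** *Let a derivation of $s\equiv t$ be given.*

a) *The charts $s,t$ have the same pending messages. If $s$ is prime, then $t$ is prime with the same top action.*

b) *From a word $c$ that separates $s$ and $t$, one can compute a refinement.*

c) *From a word $c$ with $sc\in L$ and a factorization $t=xz$ with $x$ void, one can compute a refinement.*

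*The computations take polynomial time, using membership queries. The refinement is longer than $c$ by at most the size of the derivation.*

*Proof:* a) By induction on the derivation, both sides have the same pending messages and, for all $z$ and $a$, $sz$ is prime with top action $a$ iff $tz$ is. For rules this is Lemma 2.

b) Walk backwards through the derivation, keeping an equation and a word that separates its sides. At a transitivity step, a membership query on the middle chart shows which premise is separated. At a step that appended $z$, replace the current word $c'$ by $zc'$. Identical sides cannot be separated, so the walk ends at a rule.

c) If $xzc\in L$, then $zc$ is a refinement. Otherwise b) applies. ■

### B. Unfolding with Small Weights

Let $n\ge1$ be a guess for $N$, and put
$$R=4n(n+1)|Act|,\qquad K=k(n+1)R+1 .$$
We describe a chart $t$ by two kinds of *features*. For a process $p$, let $\varphi_p(t)$ be the number of events on $p$. For $a\in Act$ and $1\le i\le n+1$, let $\varphi_{a,i}(t)$ be $1$ if the $i$-th event on the process of $a$ exists and has label $a$, and $0$ otherwise. The features determine every chart with at most $n+1$ events.

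A *weighting* $\omega$ assigns a number in $\{1,\dots,R\}$ to each feature. Let
$$W_1(t)=\sum_p\omega_p\varphi_p(t),\qquad W_2(t)=\sum_{a,i}\omega_{a,i}\varphi_{a,i}(t),\qquad W=KW_1+W_2 .$$
As $0\le W_2<K$, a smaller $W_1$ implies a smaller $W$, and
$$K|t|\le W(t)<K(R|t|+1).\tag{1}$$

Write $y\sqsubset x$ if either $W_1(y)<W_1(x)$, or $\varphi_p(y)=\varphi_p(x)$ for all $p$ and $W_2(y)<W_2(x)$. In the second case, appended events occupy the same positions after $x$ and after $y$. Hence, whenever both sides are charts,
$$y\sqsubset x\ \text{ implies }\ W(yz)<W(xz).\tag{2}$$

The procedure UNFOLD in Table I collects a set $Rep$ of primes with distinct colors. A *candidate* is a prime all of whose proper prime prefixes lie in the current set $Rep$. Choices left open in the table are resolved in a fixed deterministic way. We call the result of line 12 a *rule system* with parameter $n$.

TABLE I. CONSTRUCTING AND APPLYING RULES

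```
UNFOLD(T, n, ω):
 1  Rep := ∅; Void := ∅; Rules := ∅;
 2  while some candidate is untreated do
 3     take an untreated candidate x of least weight W;
 4     determine row(x);
 5     if x is void then add x to Void;
 6     else if no element of Rep has the color of x then
 7        add x to Rep;
 8        if |Rep| > n then return overflow;
 9     else let y ∈ Rep have the color of x;
10        if y ⊏ x then add x → y to Rules;
11        else return tie(x, y);
12  return (Rep, Void, Rules);

REDUCE(t):                                /* t is prime */
 1  while t ∉ Rep do
 2     write t = xz, with x a minimal prime prefix not in Rep;
 3     if x ∈ Void then return void;
 4     t := yz, where x → y is in Rules;
 5  return t;
```

**Lemma 5**

a) UNFOLD *runs in time polynomial in $n$, $|Act|$ and the total length of $T$. Before an overflow, elements of $Rep$ have at most $n$ events and candidates at most $n+1$.*

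b) *For a rule system,* REDUCE$(t)$ *runs in time polynomial in $n$, $|Act|$ and $|t|$. Either it returns $r\in Rep$ with $W(r)\le W(t)$ and yields a derivation of $t\equiv r$, or it returns* void *and yields a derivation of $t\equiv xz$ with $x\in Void$.*

c) *If* UNFOLD *returns* tie$(x,y)$*, then $W(y)\le W(x)$, and b) holds for the sets built so far and all primes $t$ with $W(t)<W(y)$.*

*Proof:* a) Distinct events have distinct pasts, and $Rep$ is closed under prime prefixes. This gives the size bounds. Removing the top event of a candidate leaves the union of at most two elements of $Rep$, namely the pasts of its direct predecessors. Such a union is obtained by taking the longer projection on each process. So there are at most $(n+1)^2|Act|$ candidates, and they can be listed in polynomial time.

b) The prefix $x$ in line 2 is a candidate outside $Rep$. It is therefore in $Void$ or has a rule. By Lemma 2, $t$ stays prime. By (2), its weight decreases. By (1), there are at most $K(R|t|+1)$ steps, on charts with at most $R|t|$ events.

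c) A new candidate properly extends the element just added to $Rep$. So candidates are treated in order of nondecreasing weight, and $W(y)\le W(x)$. All candidates lighter than $x$ have been treated, and REDUCE$(t)$ meets no others. ■

### C. Resolving Ties

Consider a result tie$(x,y)$. The primes $x$ and $y$ are distinct, so they differ in some feature. Let $f$ be the first such feature, with processes listed first. We have $W(y)\le W(x)$ but not $y\sqsubset x$. Thus $W_1(x)=W_1(y)$, and if $f$ is not a process, then also $W(x)=W(y)$.

The *type* of the tie is $(\gamma,f,j)$, where $\gamma$ is the common color and $j=\max(\varphi_f(x),\varphi_f(y))$. Here $1\le j\le n+1$ if $f$ is a process, and $j=1$ otherwise. For fixed $T$ and $n$, the number of types is therefore at most
$$N(n+1)(k+|Act|)\le 2N(n+1)|Act|.\tag{3}$$

**Lemma 6** *Let $\omega\ne\omega'$ differ only in feature $f$, and let both lead to ties of the same type $(\gamma,f,j)$. Then one can compute a refinement in polynomial time.*

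*Proof:* Assume $\omega_f<\omega'_f$. Let $U$ denote $W_1$ if $f$ is a process and $W$ otherwise, both under $\omega$. Let $U'$ be the same function under $\omega'$. For every chart $t$,
$$U'(t)=U(t)+(\omega'_f-\omega_f)\,\varphi_f(t).$$
Name the primes tied under $\omega$ as $s_0,s_1$, with $\varphi_f(s_0)<\varphi_f(s_1)=j$. Among the primes tied under $\omega'$, let $s'$ have $\varphi_f(s')=j$.

If $U(s')<U(s_1)$, then $s'$ is lighter under $\omega$ than both primes tied there. Otherwise
$$U'(s')\ge U'(s_1)>U'(s_0),$$
so $s_0$ is lighter under $\omega'$ than both primes tied there.

Hence, in one of the two runs, we know a prime $t$ of color $\gamma$ with $W(t)<W(y)$, where $y$ is that run's only element of $Rep$ with color $\gamma$. Apply Lemma 5c) to $t$. If the result is *void*, apply Lemma 4c) with any $c\in row(t)$. Otherwise the result is some $r\in Rep$ lighter than $y$, so its color is not $\gamma$. By Lemma 4a), $r$ and $t$ have the same top action. Thus a test in $T$ separates them, and Lemma 4b) applies. ■

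A *trial* with parameter $n$ draws $\omega$ uniformly at random and calls UNFOLD.

- If a rule system results, the trial returns it.
- On overflow, the trial fails.
- On a tie of type $(\gamma,f,j)$, it calls UNFOLD for the other $R-1$ values of $\omega_f$. If one call gives a tie of the same type, it returns the refinement of Lemma 6. Otherwise it fails.

**Lemma 7** *For every $T$, a trial with $n\ge N$ fails with probability at most $1/2$.*

*Proof:* There is no overflow. Fix a type $(\gamma,f,j)$ and all weights other than $\omega_f$. At most one value of $\omega_f$ makes the trial fail with a tie of this type, since two such values would discover each other. So each type contributes probability at most $1/R$. The claim follows from (3) and the choice of $R$. ■

## IV. Synthesizing Communicating Automata

A process cannot store its whole view and apply REDUCE to it. We let it store a short equivalent chart, cut into pieces that can be combined with those of other processes. The slots, zones and time stamps used for this purpose come from [15], [9, 10] and [17, 21], respectively. We prove the properties we need. The new ingredient is to represent zones by short words and to maintain these words by rewriting.

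**Theorem 1** *Let a rule system with parameter $n$ and sets $F_p\subseteq Rep\cup\{\epsilon\}$ be given. In time polynomial in $n$ and $|Act|$, one can construct a program of polynomial cost for a deterministic CFM $\mathcal H$ with the following properties.*

*No run has more than $n$ pending messages on a channel. Each state of process $p$ carries a* tag *in $Rep\cup\{\epsilon\}$, and is final iff the tag is in $F_p$. For every chart $M$, one can compute in time polynomial in $n$, $|Act|$ and $|M|$:*

a) *if $\mathcal H$ has a run on $M$, derivations of $\mathit{view}_p(M)\equiv r_p$, where $r_p$ is the last tag of $p$;*

b) *otherwise, a prefix $u$ of $M$ and a derivation of $u\equiv xz$ with $x\in Void$.*

The rest of this section proves the theorem.

### A. Agents and Zones

Call a chart *safe* if, for each send $e$, the prefix ${\downarrow}e$ has at most $n$ pending messages on the channel of $e$. In a safe chart, the $i$-th receive on a channel precedes the $(i+n)$-th send whenever that send exists. Hence no prefix has more than $n$ pending messages on a channel.

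Give each channel $n$ *slots*. Its $i$-th send and $i$-th receive use slot $i \bmod n$. Processes and slots are called *agents*, and there are $\kappa=k+n|Ch|$ of them. Let $ag(e)$ consist of the process and the slot of $e$, and extend $ag$ to sets of events by union. In a safe chart, the events of each agent are totally ordered. Moreover, an event and a direct predecessor are consecutive events of some agent.

Fix a safe chart $E$. For a prefix $t$, let $last_\alpha(t)$ be its last event of agent $\alpha$, if there is one. These events form the *frontier* of $t$. An *agent view* is $\epsilon$ or a prefix ${\downarrow}last_\alpha(E)$.

**Lemma 8** *If $t$ is an agent view and $u$ is a prefix, then every maximal event of $t\cap u$ is in the frontier of $u$.*

*Proof:* Let $t={\downarrow}last_\alpha(E)$, and let $h$ be maximal in $t\cap u$. If $h=last_\alpha(E)$, then $h=last_\alpha(u)$. Otherwise $h$ is a direct predecessor of some $h'\in t$, and $h'\notin u$. The two are consecutive events of an agent $\beta$, so $h=last_\beta(u)$. ■

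The *signature* of an event $g$ in a prefix $t$ is
$$sig_t(g)=\{\alpha\mid g\preceq last_\alpha(t)\}.$$
A *zone* of $t$ is a class of events with equal signature. The *base* of a zone $Z$ consists of the events of $t$ whose signature strictly contains that of $Z$.

Signatures decrease along $\preceq$. So the base of $Z$ is a prefix, and so is its union with $Z$. The signatures on one process form a chain of nonempty sets, so there are at most $k\kappa$ zones.

**Lemma 9** *Let $u\subseteq t$ be prefixes and $g,g'\in u$. If $sig_u(g)\supseteq sig_u(g')$, then $sig_t(g)\supseteq sig_t(g')$.*

*Proof:* Let $g'\preceq last_\alpha(t)$. If $last_\alpha(t)\in u$, it equals $last_\alpha(u)$, and $g$ lies below it. Otherwise a path of direct predecessors from $g'$ to $last_\alpha(t)$ leaves $u$ at some event $last_\beta(u)$. Then $\beta\in sig_u(g')\subseteq sig_u(g)$, so $g\preceq last_\beta(u)\preceq last_\alpha(t)$. ■

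### B. Summaries

Let $b$ and $b\cup Z$ be prefixes with $b\cap Z=\emptyset$. A word $\hat z$ *stands for $Z$ over $b$* if $b\hat z\equiv b\cup Z$ and every process acting in $\hat z$ acts in $Z$.

**Lemma 10** *Let $u_0$ be a prefix and, for $1\le i\le j$, let $u_i$ be the disjoint union of $u_{i-1}$ and $Z_i$. If each $\hat z_i$ stands for $Z_i$ over some $b_i\subseteq u_{i-1}$, then $u_j\equiv u_0\hat z_1\cdots\hat z_j$.*

*Proof:* Each $u_i=u_{i-1}\cup(b_i\cup Z_i)$ is a prefix. Write $u_{i-1}=b_iv$. By Lemma 1, no process acts in both $v$ and $Z_i$, and
$$u_i=(b_i\cup Z_i)\,v\equiv b_i\hat z_iv=b_iv\hat z_i=u_{i-1}\hat z_i .$$
The claim follows by induction. ■

Each event $e$ will receive a *stamp*, consisting of its process and a number in $\{0,\dots,\kappa^2\}$. The *table* of a prefix $t$ has as entry $(\alpha,\beta)$ the stamp of $last_\beta({\downarrow}last_\alpha(t))$, if this event exists. Its diagonal lists the stamps of the frontier. The number given to $e$ is the least one missing from the table of ${\downarrow}e\setminus\{e\}$.

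**Definition 4 (Summary)** *A* summary *of a prefix $t$ consists of the table of $t$ and, for each zone $Z$, its signature, the set $ag(Z)$, and a word of length at most $k(\kappa+1)n$ that stands for $Z$ over its base.*

Concatenate the words of a summary in order of decreasing signature size. By Lemma 10, this gives a chart $\hat t\equiv t$. In the same way, the words of the zones inside a base $b$ give a chart $\hat b\equiv b$. Both charts are computable from the summary alone.

### C. Transitions

The state of process $p$ holds a summary of its view, a tag, and counters modulo $n$ that determine the slots of its actions. Initially the summary is empty and the tag is $\epsilon$. The control message attached to a send is the summary obtained after that send.

Let $E$ be the safe chart executed so far, and let $p$ attempt an event $e$ with label $a$. Put $t_1=\mathit{view}_p(E)$. If $e$ is a receive, let $t_2$ be the past of the matching send. That send is the last event of its slot in $E$. If $e$ is a send, let $t_2=\epsilon$. So $t_1$ and $t_2$ are agent views, and $p$ has summaries of both. It must compute a summary of $t={\downarrow}e=t_1\cup t_2\cup\{e\}$.

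This takes five steps. If any call of REDUCE returns *void*, the transition is undefined.

*1) Guard.* If $e$ is a send, call REDUCE$(\hat t_1a)$. The argument is prime by Lemma 4a), since $\hat t_1a\equiv t$. A result in $Rep$ has at most $n$ events and the same pending messages as $t$. Hence $Ea$ is safe. Receives preserve safety trivially.

*2) Compare.* We first show that stamps identify the events in the frontiers of $t_1$ and $t_2$. Suppose two distinct such events have the same stamp. They lie on one process, say $g\prec g'$, with $g=last_\beta(t_i)$. Put $u={\downarrow}g'\setminus\{g'\}$, and choose $h\succeq g$ maximal in $t_i\cap u$. By Lemma 8, $h$ is in the frontier of $u$. Also $g=last_\beta({\downarrow}h)$, since ${\downarrow}h\subseteq t_i$. So the stamp of $g$ occurs in the table of $u$, contrary to the choice of the stamp of $g'$.

Thus $p$ can compute the set $A$ of agents $\alpha$ for which $last_\alpha(t_2)$ is in the frontier of $t_1$. By Lemma 8, the maximal events of $t_1\cap t_2$ lie in both frontiers. So an event of $t_2$ belongs to $t_1$ iff its signature in $t_2$ meets $A$. Therefore $w=t_2\setminus t_1$ is a union of zones of $t_2$, and $p$ knows which ones.

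Row $\alpha$ of the table of $t_1\cup t_2$ is taken from $t_2$ if $\alpha\in ag(w)$, and from $t_1$ otherwise. This table determines the stamp of $e$, and thereby the stamps of the frontier of $t$. The table of $t$ is obtained by writing these frontier stamps into the two rows indexed by $ag(e)$.

*3) Merge.* Partition $t$ into *pieces*, listed in this order: the zones of $t_1$ by decreasing signature size, the zones of $t_2$ inside $w$ by decreasing signature size, and $\{e\}$. Each piece has a word that stands for it over its old base. For $\{e\}$ we take the word $a$ and the base $t\setminus\{e\}$. Each old base is covered by earlier pieces.

The signature of $e$ in $t$ is $ag(e)$. For a piece $Z\subseteq w$, it is $sig_{t_2}(Z)\cup ag(e)$, because nothing in $t_1$ lies above an event of $w$. For a piece $Z\subseteq t_1$, it is
$$sig_{t_1}(Z)\ \cup\ ag(e)\ \cup\ \bigcup\{\,sig_{t_2}(Z')\mid Z'\subseteq w\text{ a piece},\ ag(Z')\cap sig_{t_1}(Z)\ne\emptyset\,\}.$$
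Indeed, a path from $Z$ enters $w$ along an agent in $sig_{t_1}(Z)$. Conversely, every event of such an agent in $w$ lies above all of $Z$. So $p$ can group the pieces into the zones of $t$ and compute their sets of agents.

Let $Y$ be a zone of $t$ with base $b$ and pieces $Z_1,\dots,Z_j$, in the listed order. By Lemma 9, the old base of $Z_i$ lies in $b\cup Y$. For the piece $\{e\}$, this holds because every signature in $t$ contains $ag(e)$. The old base is covered by earlier pieces, so it lies in $b\cup Z_1\cup\dots\cup Z_{i-1}$. By Lemma 10, the concatenation $\hat y$ of the words of $Z_1,\dots,Z_j$ stands for $Y$ over $b$.

*4) Shorten.* For each zone $Y$, form the chart $\hat b\hat y$. Call REDUCE on the past, within this chart, of each event of $\hat y$. Suppose that two events $g\prec g'$ of $\hat y$ lie on one process, give the same result, and satisfy
$${\downarrow}g\cap\hat b={\downarrow}g'\cap\hat b=:b_0 .$$
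Write $\hat b=b_0v$, ${\downarrow}g=b_0y_1$, ${\downarrow}g'=b_0y_2$ and $\hat b\hat y=\hat by_2y_3$. Then $b_0y_1\equiv b_0y_2$, and Lemma 1 gives
$$\hat b\hat y=b_0y_2vy_3\equiv b_0y_1vy_3=\hat by_1y_3 .$$
As $\hat b\equiv b$, the shorter word $y_1y_3$ also stands for $Y$ over $b$. Replace $\hat y$ by it, and repeat while such a pair exists.

We bound the final length. A path can leave $\hat b$ only at the last event of a process or at a pending send. There are at most $\kappa$ such events, since $\hat b$ has the same pending messages as $b$. Those that lie below $g$ determine ${\downarrow}g\cap\hat b$, and their set grows as $g$ moves along a process. So ${\downarrow}g\cap\hat b$ takes at most $\kappa+1$ values on each process. REDUCE has at most $n$ results in $Rep$. Hence finally $|\hat y|\le k(\kappa+1)n$, and we have a summary of $t$.

*5) Tag.* The chart $\hat t$ is prime by Lemma 4a). The new tag is REDUCE$(\hat t)$.

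*Proof of Theorem 1:* Summaries have polynomially many bits. By Lemma 5b), the five steps take polynomial time. On bit strings that do not arise in a run, the program is cut off at the same bounds. The machine is deterministic, and Step 1 gives the channel bound.

Simulate $\mathcal H$ on $M$ and record all equations used above in one list. Each event adds polynomially many equations of polynomial length, and earlier equations are referred to without being copied. If the run exists, Step 5 gives a).

Otherwise some call of REDUCE returns *void*. Its argument is a prefix of $\hat t_1a$, $\hat b\hat y$ or $\hat t$. Each of these charts has been shown equivalent to a prefix of $M$. Appending the rest of that chart to the derivation from Lemma 5b) gives b). ■

## V. Learning Communicating Finite-State Machines

Besides $T$, the learner keeps a set $C_p$ of words without actions of $p$, for each process $p$. Such a word is evidence that $p$ may stop. Table II shows the algorithm. Line 11 is explained in the proof below.

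TABLE II. THE LEARNING ALGORITHM

```
PRIME-L*:
 1  T := ∅; C_p := ∅ for all p;
 2  loop
 3     run trials with n = 1, 2, 3, ... until one does not fail;
 4     if it returns a refinement then add the refinement to T;
 5     else                            /* it returns a rule system */
 6        for all p do
 7           F_p := { r ∈ Rep ∪ {ε} | rc ∈ L for some c ∈ C_p };
 8        construct H by Theorem 1;
 9        ask an equivalence query for H;
10        if the answer is yes then return H;
11        use the counterexample to extend T or some C_p;
```

**Theorem 2 (Main theorem)** *Let $L$ be causally closed with finite prime index $N$, and let all counterexamples have at most $m$ events. With probability one,* PRIME-L\* *returns a deterministic, universally bounded CFM for $L$. It asks at most $2N+k+1$ equivalence queries, all for CFMs of this kind. Its expected running time, including membership queries and synthesis, is polynomial in $N$, $|Act|$ and $m$. The expected cost of the returned program is polynomial in $N$ and $|Act|$.*

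*Proof:* Let $x$ be $\epsilon$ or a prime whose top action belongs to $p$. Call $x$ *settled for $p$* if $xc\in L$ for some $c\in C_p$. This depends only on $p$ and the residual of $x$, and settled charts are live. So a chart can become newly settled in at most $N+k$ rounds.

We show that each counterexample $M$ yields a refinement or settles a new chart. Put $x_p=\mathit{view}_p(M)$, and let $r_p$ be as in Theorem 1a).

- *$M\notin L$ is accepted.* For each $p$ there is $c_p\in C_p$ with $r_pc_p\in L$. Query all $x_pc_p$. If they were all in $L$, causal closure would give $M\in L$, since $\mathit{view}_p(x_pc_p)=x_p$. So some $c_p$ separates $x_p$ and $r_p$, and Lemma 4b) gives a refinement.
- *$M\in L$ has no run.* Theorem 1b) gives $M=uc$ and $u\equiv xz$ with $x$ void. Lemma 4c) gives a refinement.
- *$M\in L$ has a run, but $r_p\notin F_p$ for some $p$.* If $x_pc\in L$ for some $c\in C_p$, then $c$ separates $x_p$ and $r_p$, and Lemma 4b) gives a refinement. Otherwise $x_p$ is not settled. Write $M=x_pc$. The word $c$ has no action of $p$, and adding it to $C_p$ settles $x_p$.

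There are at most $N$ refinements. Hence there are at most $2N+k+1$ rounds.

Let $n^*$ be the largest parameter used in any trial. Words in $C_p$ have length at most $m$. By Lemma 4, each new test exceeds a test, a word in some $C_p$, or a counterexample in length by at most a polynomial in $n^*$, $|Act|$ and $m$. This increase is additive and occurs at most $N$ times. So the total time is polynomial in $n^*$, $N$, $|Act|$ and $m$. The cost of the final program is polynomial in $n^*$ and $|Act|$.

Each trial draws fresh weights, so Lemma 7 applies whatever the teacher has answered before. Thus, for $j\ge1$,
$$\Pr[n^*>N+j]\le(2N+k+1)\,2^{-j}.$$
It follows that $n^*$ is finite with probability one, and that each fixed power of $n^*$ has expectation polynomial in $N$ and $k$. ■

Lemma 3 now gives the result announced in the abstract.

**Corollary 1** *Universally bounded CFMs that are deterministic or weak are learnable within the bounds of Theorem 2.*

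A CFM with the correct language may still deadlock. Such errors can be repaired in the same way, if they are reported.

**Corollary 2** *Let the target in Corollary 1 be deadlock-free. Suppose the teacher also rejects a conjecture that has the correct language but is not deadlock-free, returning a chart whose run cannot be extended to an accepting one. Then a deadlock-free CFM is learned within the same bounds.*

*Proof:* The conjecture is deterministic and accepts $L$, so the returned chart $t$ is not live. If all views of $t$ were live, the target would have a run on $t$, as in Lemma 3. Deadlock-freedom would then make $t$ live. So some $\mathit{view}_p(t)$ is not live. It is nonempty because $L\ne\emptyset$. Any test in $row(r_p)$ separates it from $r_p$, and Lemma 4b) gives a refinement. ■

Section III also applies to systems with unbounded channels, such as a producer and a consumer. Fix $B\ge1$. A *$B$-chart* is a chart with a linearization that never has more than $B$ pending messages on a channel. A language is *existentially $B$-bounded* if it consists of $B$-charts.

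In a $B$-chart, make the $i$-th receive on each channel a further direct predecessor of the $(i+B)$-th send. The linearizations of the extended order are exactly those that respect the bound. Define prefixes, primes and views by this order, and regard $tz$ as undefined if appending $z$ exceeds the bound. Let $N_B$ be the resulting prime index. It is at most $|Act|$ times the size of the minimal DFA for the $B$-bounded linearizations, which is the DFA learned in [4].

**Theorem 3** *Given $B$, a causally closed, existentially $B$-bounded language with finite $N_B$ is learnable within the bounds of Theorem 2, with $N_B$ in place of $N$. Here the conjectures are polynomial-time recognizers of MSCs, not CFMs.*

*Proof:* Events still have at most two direct predecessors. Lemma 2 gains one case. If the top action of $x$ is a receive that leaves $j$ messages pending, it directly precedes the $(B-j)$-th send of $z$ on that channel, and the same holds for $y$. So Section III applies unchanged.

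The conjecture accepts $M$ iff $M$ is a $B$-chart and, for each $p$, REDUCE maps its extended view into $F_p$. An empty view is mapped to $\epsilon$. Lemma 5b) supplies the derivations that Theorem 1 supplied before. An extended view contains and determines the causal view, so causal closure applies as in the proof of Theorem 2. The rest of that proof is unchanged. ■

## VI. A Case Study and Two Limits

### A. Aggregation Trees

Let the processes form a complete binary tree of height $\ell\ge2$, so $k=2^{\ell+1}-1$. Let $Msg=\mathbb Z_d$ with $d\ge2$. Each process repeats a round, and is final between rounds.

A leaf receives the request $0$ from its parent and answers with any value. An inner node receives the request and forwards it to its left and then its right child. It receives their answers in the same order and sends the sum to its parent. The root omits the two actions involving a parent. This CFM is deterministic, weak, deadlock-free and universally bounded.

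**Theorem 4** *The language of the aggregation tree has prime index $O(kd^2)$. Its minimal DFA has at least $d^{(k+1)/2}$ states. Every nondeterministic automaton that accepts only linearizations of its MSCs, and at least one for each, has at least $d^{\ell-1}/2^\ell$ states.*

*Proof:* Let $e$ be an event of node $v$. Its past contains all earlier rounds. Of the current round it contains exactly the actions of the ancestors up to the requests sent towards $v$, the actions of $v$ up to $e$, and the whole round of each subtree whose answer $v$ has received. So the configuration after ${\downarrow}e$ is determined by the label of $e$ and the one value that $v$ may be storing. This leaves $O(kd^2)$ possibilities.

Next, let all leaves answer before any answer is received. This gives $d^{(k+1)/2}$ live charts with different pending messages, and hence different residuals.

For the last claim, take any vector of leaf values and an accepting run on a linearization of its one-round MSC. Cut the word into $uc$ just before the last send by a leaf. Record this leaf and the automaton state at the cut.

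The leaf has $\ell-1$ proper ancestors other than the root. For each of them, $c$ contains its answer and the answer of its child on the path to the leaf. The difference of the two is the sum of the leaf values below its other child, and all these values are sent in $u$.

If another vector gives $u'c'$ with the same record, then $uc'$ is accepted. It is again a one-round MSC, so the two vectors agree on these $\ell-1$ sums. The sums range over disjoint nonempty sets of leaves. Hence each record belongs to at most a fraction $d^{-(\ell-1)}$ of all vectors. As there are $2^\ell$ leaves, the bound follows. ■

For $d=2$, PRIME-L\* takes expected time polynomial in $k$, while both algorithms of [4] build a table with $2^{\Omega(k)}$ rows. For $d=2^\ell$, PRIME-L\* is still polynomial, while the last bound becomes $k^{\Omega(\log k)}$. So no choice of normal forms or schedules gives the same guarantee to a learner that writes down an automaton over interleavings.

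### B. Limits

Causal closure cannot be dropped from Theorem 2.

**Theorem 5** *For even $k$, there is a class of finite languages of prime index at most $2k$ on which every exact learner needs at least $2^{k/2-1}$ queries in expectation, whatever conjectures it uses.*

*Proof:* Form $j=k/2$ pairs of processes. In each pair, the first process sends one bit to the second. Every set $S\subseteq\{0,1\}^j$ gives a language with at most $4j$ live primes.

Choose $S$ uniformly at random. Let the teacher answer a conjecture with the first vector that it misclassifies, if there is one. A membership query reveals at most one new bit of the characteristic function of $S$. An equivalence query reveals at most two in expectation, since each new bit contradicts the conjecture with probability $1/2$. All $2^j$ bits must be revealed before the learner can stop. ■

Nor should one expect to replace $N$ by the size of the target CFM. Let a coordinator send each letter of a word to several workers and wait for their acknowledgments, and let each worker run a DFA. This is a small, universally bounded weak CFM whose MSCs encode the intersection of the DFAs. Angluin and Kharitonov [3] show that such intersections cannot be predicted in polynomial time, even with membership queries, if inverting RSA is intractable.

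## VII. Related Work

*Learning concurrent systems.* The closest work is [4]. It covers larger classes of CFMs, including nondeterministic ones, at a cost that is at least the size of the minimal DFA. It can also produce deadlock-free weak CFMs, whereas our conjectures use control messages. Independence of actions is used to save queries in [5], and the learner for workflow nets in [6] infers the marking graph.

Muscholl and Walukiewicz [19] learn sound deterministic negotiations with a number of queries polynomial in the size of the negotiation. They rely on the special structure of that model. Our result needs no such structure, but it does not subsume theirs, since a small system may have a large prime index. The algorithm of [11] treats series-parallel partial orders. Compositional learners infer components separately, either through queries to the components [8] or by translating between local and global queries [13]. To our knowledge, Theorem 2 is the first learning bound in terms of the states reached by causal pasts. Extracting a single distinguishing suffix from a counterexample goes back to Rivest and Schapire [20].

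*Unfoldings and isolation.* UNFOLD follows McMillan's construction [16], with rows in place of markings. REDUCE is the shifting argument used to prove that a finite unfolding is complete. McMillan's order by size gives short rewriting sequences, but may keep exponentially many equivalent primes. The total order of Esparza, Römer and Vogler [7] avoids this, but has exponentially long descending chains. Our weights secure both properties. Their use is inspired by the isolation lemma [18] and its extension to linear forms [14]. Lemma 6 adds what is needed when the classes are not yet known.

*Synthesis.* Zielonka's theorem [21], its refinements [9, 10], and its versions for message passing [12, 15] start from a global automaton or monoid. Causal closure is due to Adsul et al. [1]. Section IV takes its bookkeeping from this line of work, but never constructs the global automaton.

## VIII. Conclusion and Future Work

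Partial orders can lower the complexity of learning communicating automata exponentially. For causally closed languages, it suffices to identify the states reached by causal pasts. Both the inference and the construction of a distributed implementation take time polynomial in the number of these states.

Several questions remain. We have not implemented the algorithm or optimized its exponents, and we do not know whether randomization can be removed. It would be useful to obtain CFMs as conjectures in Theorem 3, and to guarantee deadlock-freedom without the teacher's help. Finally, a process that distributes independent values to many others causes a large prime index. A smaller parameter that covers such systems and still permits polynomial-time learning would widen the method considerably.
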